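\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Tau}{\mathrm T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gr}{Gph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Weak and Strong Convergence of a Conceptual
Algorithm for Three Operator Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bello-Cruz and Hazaimah introduced two projection variants of
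forward-backward-half-forward splitting for monotone inclusions in which one
operator is only uniformly continuous. Their main theorem states that the second
variant (Method 2) converges strongly to the solution nearest to the starting
point. We give a short proof under the same hypotheses. It has two ingredients:
(i) as long as $(x^k,0)$ stays away from the graph of the sum, the backtracking
behaves as it does for a Lipschitz operator; and (ii) strong convergence follows
as soon as one weak accumulation point is a solution. One further lemma gives the
weak convergence of the first variant (Method 1). The proofs avoid a step that is
not justified in the original analysis, and they remain valid under uniform
continuity on bounded sets.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. This paper concerns the \emph{inclusion problem}
\begin{equation}\label{problem}
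\text{find}\quad x\in\HH\quad\text{such that}\quad 0\in(A_1+A_2+B)x,
\end{equation}
where $B:\HH\rightrightarrows\HH$ is maximal monotone, $A_2:\HH\to\HH$ is monotone
and uniformly continuous, and $A_1:\HH\to\HH$ is $\beta$-cocoercive for some
$\beta>0$, that is,
\[
\forall x,y\in\HH,\qquad \la A_1x-A_1y,x-y\ra\ge\beta\|A_1x-A_1y\|^2 .
\]
We write $A:=A_1+A_2$ and assume that $S:=\zer(A+B)$ is nonempty. These hypotheses
are in force throughout. When $B$ is a normal cone, \eqref{problem} is a
variational inequality.

Bello-Cruz and Hazaimah \cite{BH} solve \eqref{problem} by cutting planes. A
backtracking search produces a halfspace that contains $S$, and a projection gives
the next iterate. Two choices of the projection lead to {\bf Method 1} and
{\bf Method 2}. The main theorem \cite[Theorem 4.15]{BH} says that {\bf Method 2}
converges strongly to the projection of the starting point onto $S$. Its companion
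\cite[Theorem 4.9]{BH} says that {\bf Method 1} converges weakly to a point of $S$.
We prove both, with no change to the algorithm or to the range of its parameters.

\subsection{Splitting Iterations and Their Analysis}

The \emph{forward-backward-half-forward} (FBHF) iteration of Brice\~no-Arias and
Davis \cite{BD} is
\[
\bar x^k:=J_{\alpha_kB}(x^k-\alpha_kAx^k),\qquad
x^{k+1}:=\bar x^k+\alpha_k(A_2x^k-A_2\bar x^k),
\]
where $J_{\alpha B}:=(I+\alpha B)^{-1}$. For $A_1=0$ it is Tseng's method
\cite{Tseng}. Giselsson \cite{Gis} interprets the second step as a relaxed
projection onto a separating halfspace. Methods of this kind become strongly
convergent through a device of Haugazeau \cite{Hau}, developed in \cite{SS,BC01}.
General weak and strong convergence principles are given in \cite{BuiC}; see also
\cite{Com,MR}. These principles require all weak accumulation points to be
solutions. This is routine to check when $A_2$ is Lipschitz and
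$\inf_k\alpha_k>0$, but in the present setting it is the main difficulty.

Without Lipschitz continuity, the usual argument \cite{BD,BH,BR} has three parts.
One first proves that the backtracking ends. One then shows that
$x^k-\bar x^k\to0$. Finally, each weakly convergent subsequence is treated in two
cases, according to whether its stepsizes tend to zero, and the vanishing case
needs an auxiliary sequence of rejected trial points. In \cite{BH} each search
starts from the previous stepsize, so these rejected points need not exist along
the given subsequence; see Remark \ref{rem:gap}.

We replace the three parts by one estimate, Proposition \ref{prop:key}, stated in
terms of the distance $\mu(x)$ from $(x,0)$ to the graph of $A+B$. It shows that
the backtracking ends, and that the iterates move by at least a fixed amount while
$\mu(x^k)\ge\eps$. Since the steps of {\bf Method 2} tend to zero, some weak
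accumulation point is a solution. One such point is enough, because $\|x^k-x^0\|$
is nondecreasing. For {\bf Method 1} we show in addition that $\mu(x^k)$ is almost
nonincreasing.

Several ingredients are borrowed. That uniformly continuous maps are Lipschitz up
to an arbitrarily small additive error is used by Vanderbei \cite{Van}, and a
similar idea underlies Nesterov's universal methods \cite{Nes}. The closest
precedent that we know for Proposition \ref{prop:key} is due to Johnstone and
Eckstein \cite[proof of Theorem 1]{JE}. They bound the stepsize from below whenever
a residual exceeds a threshold, for forward steps without a resolvent and with
initial trial stepsizes bounded away from zero. Lemma \ref{lem:cut} is a standard
consequence of cocoercivity; compare \cite{BH,Gis,Sva}. The inequalities
\eqref{haug} belong to the classical analysis of Haugazeau's method \cite{SS,BC01}.
Lemma \ref{lem:mu} uses comparison with an exact proximal step, a familiar
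technique for monotone evolution equations \cite{PS}. Other schemes for uniformly
continuous operators have recently been studied in \cite{WLY,ABGR}.

Section \ref{sec:prelim} collects the background, and Section \ref{sec:alg} recalls
the algorithm. The proofs are in Section \ref{sec:conv}; a reader who wants only
the main theorem may skip Subsection \ref{sec:m1}. Section \ref{sec:end} closes
with some comments.

\section{Preliminaries}\label{sec:prelim}

We write $\gr(M)$ for the graph of an operator $M$, $\Pi_C$ for the projection onto
a nonempty closed convex set $C$, and $\rightharpoonup$ for weak convergence. Apart
from elementary Hilbert space theory, the next three textbook facts are all that we
use without proof.

\begin{proposition}[Chapters 20, 23 and 25 of \cite{BC}]\label{fact:mono}
Let $M:\HH\rightrightarrows\HH$ be maximal monotone. Then $\zer(M)$ is closed and
convex, and $J_{\alpha M}$ is a nonexpansive map defined on all of $\HH$ for every
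$\alpha>0$. If $v^n\in Mu^n$, $u^n\rightharpoonup u$ and $v^n\to v$, then
$v\in Mu$. If $F:\HH\to\HH$ is monotone and continuous, then $F+M$ is maximal
monotone.
\end{proposition}

Since $A_1$ is monotone and $1/\beta$-Lipschitz, it follows that $A+B$ is maximal
monotone.

\begin{proposition}[Theorem 3.16 of \cite{BC}]\label{fact:proj}
If $p=\Pi_C(x)$ and $z\in C$, then $\la x-p,z-p\ra\le0$.
\end{proposition}

By expanding the square, for any $x,p,z\in\HH$ we have
\begin{equation}\label{obtuse}
\la x-p,z-p\ra\le0\quad\Longleftrightarrow\quad
\|z-p\|^2\le\|z-x\|^2-\|p-x\|^2 .
\end{equation}

\begin{proposition}[Theorem 5.5 of \cite{BC}]\label{fact:fejer}
If $(\|x^k-z\|)_{k\in\NN}$ is nonincreasing for every $z\in S$, and every weak
accumulation point of $(x^k)_{k\in\NN}$ lies in $S$, then $(x^k)_{k\in\NN}$
converges weakly to a point of $S$.
\end{proposition}

Uniform continuity will be used in the following form.

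\begin{lemma}[see \cite{Van}]\label{lem:uc}
If $F:\HH\to\HH$ is uniformly continuous and $\eta>0$, then there is $L>0$ such
that $\|Fx-Fy\|\le\eta+L\|x-y\|$ for all $x,y\in\HH$.
\end{lemma}
\begin{proof}
Choose $\tau>0$ such that $\|Fx-Fy\|\le\eta$ whenever $\|x-y\|\le\tau$. Any segment
$[x,y]$ splits into at most $1+\|x-y\|/\tau$ pieces of length at most $\tau$, so
$L=\eta/\tau$ works.
\end{proof}

Finally, define
\[
\mu(x):=\inf\Big\{\sqrt{\|x-u\|^2+\|v\|^2}\ \Big|\ (u,v)\in\gr(A+B)\Big\}.
\]
As a distance from $(x,0)$ to a fixed set, $\mu$ is $1$-Lipschitz. Moreover,
\begin{equation}\label{closed}
z^n\rightharpoonup z\quad\text{and}\quad\mu(z^n)\to0
\qquad\Longrightarrow\qquad z\in S.
\end{equation}
Indeed, there are $(u^n,v^n)\in\gr(A+B)$ with $u^n-z^n\to0$ and $v^n\to0$, and
Proposition \ref{fact:mono} applies. In particular, $\mu(z)=0$ implies $z\in S$.

\section{The Conceptual Algorithm}\label{sec:alg}

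As in \cite{BH}, the parameters satisfy
\[
\theta,\delta\in(0,1),\qquad \sigma:=1-\delta-\bar\delta>0,\qquad
0<\alpha_{-1}\le4\beta\bar\delta .
\]

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Conceptual Algorithm} (Bello-Cruz and Hazaimah \cite{BH}).

\medskip
{\bf Step 0. (Initialization):} Choose $x^0\in\HH$.

\medskip
{\bf Step 1. (Backtracking):} Try
$\alpha=\alpha_{k-1},\,\theta\alpha_{k-1},\,\theta^2\alpha_{k-1},\ldots$ until the
point $y:=J_{\alpha B}(x^k-\alpha Ax^k)$ satisfies
\begin{equation}\label{test}
\alpha\la A_2x^k-A_2y,x^k-y\ra\le\delta\|x^k-y\|^2 .
\end{equation}
Call the accepted pair $(\alpha_k,\bar x^k)$.

\medskip
{\bf Step 2. (Forward step):} Put
\[
w^k:=\frac{x^k-\bar x^k}{\alpha_k}-(A_2x^k-A_2\bar x^k),\qquad
r_k:=\frac{\bar\delta}{\alpha_k}\|x^k-\bar x^k\|^2,
\]
\[
\Tau_k:=\{z\in\HH\mid\la w^k,z-\bar x^k\ra\le r_k\},\qquad
\Gamma_k:=\{z\in\HH\mid\la x^0-x^k,z-x^k\ra\le0\},
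\]
and
\[
x^{k+1}:=\begin{cases}
\Pi_{\Tau_k}(x^k)&\text{in {\bf Method 1}},\\
\Pi_{\Tau_k\cap\Gamma_k}(x^0)&\text{in {\bf Method 2}}.
\end{cases}
\]

{\bf Stopping Criterion:} Stop when $x^{k+1}=x^k$.
\end{minipage}}\end{center}

The factor $\alpha$ in \eqref{test} is printed as $\alpha_k$ in \cite{BH}, where it
stands for the trial stepsize, as the proof of \cite[Proposition 4.1]{BH} shows. In
both methods the stepsizes are nonincreasing and $x^{k+1}\in\Tau_k$.

\section{Convergence Analysis}\label{sec:conv}

The first three results apply to both methods. The following one contains the whole
analysis of the backtracking.

\begin{proposition}\label{prop:key}
For every $\eps>0$ there are constants $a,C>0$ such that, at every iteration with
$\mu(x^k)\ge\eps$,
\begin{itemize}
\item[{\bf(i)}] the backtracking ends, and $\alpha_k\ge\min\{\alpha_{k-1},a\}$;
\item[{\bf(ii)}] $\alpha_k+\|x^k-\bar x^k\|\le C\|x^k-z\|$ for all $z\in\Tau_k$.
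\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:uc} and the Lipschitz continuity of $A_1$, there is $L>0$ such
that, for all $x,y\in\HH$,
\begin{equation}\label{almost}
\|x-y\|+\|A_1x-A_1y\|+\|A_2x-A_2y\|\le\frac{\delta\eps}{4}+L\|x-y\| .
\end{equation}
Consider any trial pair $(\alpha,y)$ of Step 1, and put $d:=\|x^k-y\|$. By the
definition of the resolvent, $(x^k-y)/\alpha-(Ax^k-Ay)\in(A+B)y$. Therefore
\[
\eps\le\mu(x^k)\le\frac d\alpha+d+\|Ax^k-Ay\|\le\frac d\alpha+\frac\eps2+Ld .
\]
This gives the first inequality below, and inserting it into \eqref{almost} gives
the second:
\begin{equation}\label{lip}
\alpha\eps\le2(1+\alpha L)\,d,\qquad
\alpha\|A_2x^k-A_2y\|\le\Big(\frac\delta2+2\alpha L\Big)d .
\end{equation}

(i) By \eqref{lip} and the Cauchy--Schwarz inequality, every
$\alpha\le\delta/(4L)$ passes the test \eqref{test}. So we can take
$a:=\theta\delta/(4L)$.

(ii) Now let $(\alpha,y)=(\alpha_k,\bar x^k)$ and $K:=2(1+\alpha_{-1}L)$. By
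\eqref{lip}, $0<\alpha_k\eps\le Kd$ and $\alpha_k\|w^k\|\le Kd$. The test
\eqref{test} says that $\alpha_k\la w^k,x^k-\bar x^k\ra\ge(1-\delta)d^2$, while
$z\in\Tau_k$ says that $\alpha_k\la w^k,z-\bar x^k\ra\le\bar\delta d^2$.
Subtracting,
\[
\sigma d^2\le\alpha_k\la w^k,x^k-z\ra\le Kd\,\|x^k-z\| .
\]
Hence $\alpha_k+d\le(1+K/\eps)\,d\le C\|x^k-z\|$ with $C:=(1+K/\eps)K/\sigma$.
\end{proof}

If $\mu(x^k)=0$, then $x^k\in S$, and the first trial point equals $x^k$ and is
accepted. Thus Step 1 always ends. If $x^{k+1}=x^k$, then (ii) with $z=x^k$ excludes
$\mu(x^k)>0$. So $x^k\in S$, $\alpha_k=\alpha_{k-1}$, and further iterations would
repeat this one. We may therefore ignore the stopping criterion and regard a finite
run as an eventually constant sequence.

\begin{corollary}\label{cor:liminf}
If $x^{k+1}-x^k\to0$, then $\liminf_{k\to\infty}\mu(x^k)=0$.
\end{corollary}
\begin{proof}
Suppose that $\mu(x^k)\ge\eps>0$ for all $k\ge N$. Then Proposition \ref{prop:key}
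gives $C\|x^k-x^{k+1}\|\ge\alpha_k\ge\min\{\alpha_{N-1},a\}>0$ for all $k\ge N$, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:cut}
Every $(u,v)\in\gr(A+B)$ satisfies $\la w^k-v,\bar x^k-u\ra\ge-r_k$. In particular,
taking $v=0$, we have $S\subseteq\Tau_k$.
\end{lemma}
\begin{proof}
We have $w^k-A_1x^k\in(A_2+B)\bar x^k$ and $v-A_1u\in(A_2+B)u$. Put
$b:=A_1x^k-A_1u$. The monotonicity of $A_2+B$, the cocoercivity of $A_1$ and the
bound $\alpha_k\le4\beta\bar\delta$ give
\[
\la w^k-v,\bar x^k-u\ra\ge\la b,\bar x^k-u\ra
\ge\beta\|b\|^2-\|b\|\,\|x^k-\bar x^k\|
\ge-\frac{\|x^k-\bar x^k\|^2}{4\beta}\ge-r_k.\qedhere
\]
\end{proof}

\subsection{Convergence of Method 1}\label{sec:m1}

Here $x^{k+1}=\Pi_{\Tau_k}(x^k)$, which exists because $S\subseteq\Tau_k$. The next
lemma will turn the lower limit in Corollary \ref{cor:liminf} into a limit.

\begin{lemma}\label{lem:mu}
In {\bf Method 1}, $\mu(x^{k+1})^2\le\mu(x^k)^2+\|x^k-\bar x^k\|^2$ for all
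$k\in\NN$.
\end{lemma}
\begin{proof}
We may assume that $x^k\notin\Tau_k$. Then $x^{k+1}=x^k-\lambda w^k$ for some
$\lambda>0$, and $e:=x^{k+1}-\bar x^k$ satisfies $\la w^k,e\ra=r_k$. Hence
\[
\|x^k-\bar x^k\|^2=\|e+\lambda w^k\|^2\ge\|e\|^2+2\lambda r_k .
\]
Given $(u,v)\in\gr(A+B)$, put $u':=J_{\lambda(A+B)}(u)$ and
$v':=(u-u')/\lambda\in(A+B)u'$. Monotonicity gives $\la v-v',v'\ra\ge0$, so
$\|v'\|\le\|v\|$. With $h:=\lambda(w^k-v')$ we have $x^k-u=(x^{k+1}-u')+h$.
Applying Lemma \ref{lem:cut} to $(u',v')$, we get
\begin{align*}
\|x^k-u\|^2-\|x^{k+1}-u'\|^2&=2\la h,\bar x^k-u'\ra+\|h+e\|^2-\|e\|^2\\
&\ge-2\lambda r_k-\|e\|^2\ \ge\ -\|x^k-\bar x^k\|^2 .
\end{align*}
Thus
\[
\mu(x^{k+1})^2\le\|x^{k+1}-u'\|^2+\|v'\|^2
\le\|x^k-u\|^2+\|v\|^2+\|x^k-\bar x^k\|^2,
\]
and we take the infimum over $(u,v)$.
\end{proof}

\begin{theorem}\label{thm:weak}
The sequence generated by {\bf Method 1} converges weakly to a point of $S$.
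\end{theorem}
\begin{proof}
Put $s_k:=\|x^{k+1}-x^k\|$. Since $S\subseteq\Tau_k$, Proposition \ref{fact:proj}
and \eqref{obtuse} give
\begin{equation}\label{fejer}
\forall z\in S,\qquad\|x^{k+1}-z\|^2\le\|x^k-z\|^2-s_k^2 .
\end{equation}
Hence $\sum_ks_k^2<\infty$. By \eqref{closed} and Proposition \ref{fact:fejer}, it
remains to show that $\mu(x^k)\to0$.

Fix $\eps>0$, and take $C$ from Proposition \ref{prop:key}. If $\mu(x^k)\ge\eps$,
then Lemma \ref{lem:mu} and Proposition \ref{prop:key}(ii) give
$\mu(x^{k+1})^2\le\mu(x^k)^2+C^2s_k^2$. Otherwise
$\mu(x^{k+1})^2\le(\eps+s_k)^2\le2\eps^2+2s_k^2$, because $\mu$ is $1$-Lipschitz.
So $m_k:=\max\{\mu(x^k)^2,2\eps^2\}$ satisfies
\[
m_{k+1}\le m_k+(C^2+2)s_k^2\qquad\text{for all }k\in\NN .
\]
Since the last term is summable, $(m_k)_{k\in\NN}$ converges, and its limit is
$2\eps^2$ by Corollary \ref{cor:liminf}. As $\eps$ was arbitrary, $\mu(x^k)\to0$.
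\end{proof}

\subsection{Convergence of Method 2}\label{sec:m2}

Here $x^{k+1}=\Pi_{\Tau_k\cap\Gamma_k}(x^0)$. The main theorem follows from
Corollary \ref{cor:liminf} and the inclusion $S\subseteq\Tau_k$.

\begin{theorem}\label{thm:strong}
{\bf Method 2} is well defined, and $(x^k)_{k\in\NN}$ converges strongly to
$x^*:=\Pi_S(x^0)$. Moreover, the sequence lies in the closed ball with diameter
$[x^0,x^*]$.
\end{theorem}
\begin{proof}
We have $S\subseteq\Gamma_0=\HH$. If $S\subseteq\Gamma_k$, then the closed convex
set $\Tau_k\cap\Gamma_k$ contains $S$. So $x^{k+1}$ exists, and
$S\subseteq\Gamma_{k+1}$ by Proposition \ref{fact:proj}. Thus the method is well
defined and $\la x^0-x^k,x^*-x^k\ra\le0$ for all $k$, which is the assertion about
the ball.

Put $\rho_k:=\|x^k-x^0\|$ and $\rho:=\|x^*-x^0\|$. Since $x^{k+1}$ and $x^*$ belong
to $\Gamma_k$, \eqref{obtuse} gives
\begin{equation}\label{haug}
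\|x^{k+1}-x^k\|^2\le\rho_{k+1}^2-\rho_k^2,\qquad
\|x^*-x^k\|^2\le\rho^2-\rho_k^2 .
\end{equation}
Hence $\rho_k$ is nondecreasing with a limit $\ell\le\rho$, and $x^{k+1}-x^k\to0$.
By Corollary \ref{cor:liminf} and boundedness, there is a subsequence along which
$\mu(x^k)\to0$ and $x^k\rightharpoonup z$ for some $z$. Then $z\in S$ by
\eqref{closed}, and the weak lower semicontinuity of the norm yields
$\rho\le\|z-x^0\|\le\ell$. So $\rho_k\to\rho$, and the second inequality in
\eqref{haug} gives $x^k\to x^*$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The proof of the main theorem uses uniform continuity once, in \eqref{almost}, and
takes one weak limit. We end with two observations that are not needed for it.

\begin{remark}\label{rem:gap}
Case (b) in the proof of \cite[Theorem 4.8]{BH}, on which both convergence theorems
there depend, considers a weakly convergent subsequence with $\alpha_{i_k}\to0$. It
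uses that $\alpha_{i_k}/\theta$ fails the test at $x^{i_k}$. The algorithm
guarantees this only when $\alpha_{i_k}<\alpha_{i_k-1}$, and the stepsize reductions
might all occur outside the subsequence. Theorems \ref{thm:weak} and
\ref{thm:strong} show that both statements are nevertheless correct.

Vanishing stepsizes do occur. Let $\HH=\RR$, $A_1=B=0$,
$A_2x=\operatorname{sign}(x)\sqrt{|x|}$ and $x^0>0$. At $x^k>0$ the test reads
$A_2y\ge(1-\delta)A_2x^k$, so $\bar x^k>0$, that is, $\alpha_k<\sqrt{x^k}$. Both
methods move to the right endpoint of the half-line $\Tau_k$, which lies between
$\bar x^k$ and $x^k$. The iterates therefore stay positive, and $x^k\to0$ forces
$\alpha_k\to0$.
\end{remark}

\begin{remark}
Both theorems hold if the monotone map $A_2$ is uniformly continuous only on bounded
sets, and hence for every continuous monotone $A_2$ when $\dim\HH<\infty$. Indeed,
the proof of Lemma \ref{lem:uc} then works on each ball, and in particular $A$ is
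bounded on balls. Fix $z\in S$. As long as the iterates are defined, they satisfy
$\|x^k-z\|\le\|x^0-z\|$. This follows from \eqref{fejer} or from $z\in\Gamma_k$,
neither of which uses \eqref{almost}. Since $z=J_{\alpha B}(z-\alpha Az)$, every
trial point satisfies $\|y-z\|\le\|x^k-z\|+\alpha_{-1}\|Ax^k-Az\|$. So
\eqref{almost} is needed only on one ball, fixed in advance, and the proofs are
otherwise unchanged.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABGR} F.~Atenas, L.~Brice\~no-Arias, P.~Guerrero and F.~Rold\'an,
Primal-dual line search for splitting algorithms beyond Lipschitz continuity,
arXiv:2611.37894, 2026.

\bibitem{BC01} H.~H.~Bauschke and P.~L.~Combettes, A weak-to-strong convergence
principle for Fej\'er-monotone methods in Hilbert spaces, \emph{Math. Oper. Res.} 26
(2001), 248--264.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone
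Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BH} Y.~Bello-Cruz and O.~Hazaimah, On the weak and strong convergence of a
conceptual algorithm for solving three operator monotone inclusions,
arXiv:2003.05604, 2020. (Statement numbers and comments refer to the arXiv text.)

\bibitem{BD} L.~M.~Brice\~no-Arias and D.~Davis, Forward-backward-half forward
algorithm for solving monotone inclusions, \emph{SIAM J. Optim.} 28 (2018),
2839--2871.

\bibitem{BR} L.~M.~Brice\~no-Arias and F.~Rold\'an, Four operator splitting via a
forward-backward-half-forward algorithm with line search, arXiv:2205.06860, 2022.

\bibitem{BuiC} M.~N.~B\`ui and P.~L.~Combettes, Warped proximal iterations for
monotone inclusions, \emph{J. Math. Anal. Appl.} 491 (2020), 124315.

\bibitem{Com} P.~L.~Combettes, The geometry of monotone operator splitting methods,
\emph{Acta Numer.} 33 (2024), 487--632.

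\bibitem{Gis} P.~Giselsson, Nonlinear forward-backward splitting with projection
correction, \emph{SIAM J. Optim.} 31 (2021), 2199--2226.

\bibitem{Hau} Y.~Haugazeau, \emph{Sur les in\'equations variationnelles et la
minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.

\bibitem{JE} P.~R.~Johnstone and J.~Eckstein, Projective splitting with forward
steps only requires continuity, arXiv:1809.07180, 2018.

\bibitem{MR} R.~T.~Marcavillaca and F.~Rold\'an, Inexact warped resolvent
iterations, arXiv:2606.15426, 2026.

\bibitem{Nes} Yu.~Nesterov, Universal gradient methods for convex optimization
problems, \emph{Math. Program.} 152 (2015), 381--404.

\bibitem{PS} J.~Peypouquet and S.~Sorin, Evolution equations for maximal monotone
operators: asymptotic analysis in continuous and discrete time, \emph{J. Convex
Anal.} 17 (2010), 1113--1163.

\bibitem{SS} M.~V.~Solodov and B.~F.~Svaiter, Forcing strong convergence of proximal
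point iterations in a Hilbert space, \emph{Math. Program.} 87 (2000), 189--202.

\bibitem{Sva} B.~F.~Svaiter, A class of Fej\'er convergent algorithms, approximate
resolvents and the hybrid proximal-extragradient method, \emph{J. Optim. Theory
Appl.} 162 (2014), 133--153.

\bibitem{Tseng} P.~Tseng, A modified forward-backward splitting method for maximal
monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\bibitem{Van} R.~J.~Vanderbei, Extension of Piyavskii's algorithm to continuous
global optimization, \emph{J. Global Optim.} 14 (1999), 205--216.

\bibitem{WLY} M.~Wang, H.~Liu and J.~Yang, Convergence analysis of the self-adaptive
projection method for variational inequalities with non-Lipschitz continuous
operators, arXiv:2506.07349, 2025.

\end{thebibliography}

\end{document}
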